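\documentclass[draftcls,onecolumn,10pt,twoside]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\SO}{\mathrm{SO}(3)}

\begin{document}

\title{Open-Loop Approximate Zero Reaction Motion Control for Generic Free-Floating Space Manipulators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether feedback and adaptation are needed to hold the spacecraft attitude of a free-floating space manipulator whose kinematics and dynamics are unknown. The difficulty is that one joint motion must cancel a different reaction for each of a continuum of robots. We consider robots with at least two revolute joints and an ideal joint servo, and exclude for each geometry a proper algebraic set of inertial parameters. The key result is a rigidity theorem: two of the remaining robots either have the same momentum equation, up to scale and choice of frame, or can be rotated independently by a common joint motion. Consequently, one precomputed joint trajectory follows a given joint reference and holds the attitude, both to any prescribed accuracy, over any compact set of these robots. The same trajectory makes the attitude error tend to zero for all the others. This holds if the angular momentum is zero, or if the spacecraft starts at rest and the initial joint rates are known; no limit is placed on the joint rates. For point-to-point motion with zero momentum and uncertainty in a small fixed neighborhood of a generic robot, accuracy $\eps$ is reached with path length $\exp O((\log\log(1/\eps))^2)$. Planar manipulators are true exceptions: when their joint offsets and inertias are uncertain, we obtain a lower bound on the attitude error that is independent of the path.
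\end{abstract}

\section{Introduction}

A robot manipulator that services a satellite or removes debris seldom has an accurate model of itself. The mass distribution of a captured object is unknown, that of the carrying spacecraft changes as fuel is used, and the geometry of the arm is known only up to calibration errors. In a free-floating space manipulator (FFSM) these uncertainties affect the spacecraft as well, because the joint motion turns the spacecraft through conservation of angular momentum. Since antennas and sensors must remain pointed, one wishes to move the arm and leave the attitude unchanged.

For a known model this problem has several solutions. Vafa and Dubowsky corrected the attitude by small cyclic joint motions \cite{Vafa}. Nakamura and Mukherjee \cite{Nakamura} and Tortopidis and Papadopoulos \cite{Tortopidis} planned motions that bring the joints and the attitude to given values, and Bhundiya \emph{et al.} recently computed attitude maneuvers under collision constraints \cite{Bhundiya}. Nenchev \emph{et al.} introduced the reaction null-space of a redundant arm \cite{Nenchev}, which was tested in orbit on ETS-VII \cite{Yoshida}.

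For an unknown model, the available solutions measure the motion of the spacecraft. The parameters can be identified before planning \cite{Naveen}; the combinations that affect the mass matrix were characterized by Wensing \emph{et al.} \cite{Wensing}. Nguyen-Huynh and Sharf adapted the reactionless motion on line \cite{Nguyen}. Xu, Wang, Zhang and Yang \cite{Xu}, whose work is the starting point of this paper, obtained attitude regulation and end-effector tracking under uncertain kinematics, dynamics and momentum. They use a redundant arm, an ideal joint servo and continuous measurements, and they assume that certain estimated matrices keep full rank. This leaves a prior question. Must the robot learn anything about itself in order to hold its attitude, or can one joint motion be correct for all parameter values at once?

Steering a continuum of systems by one input is the subject of ensemble control. Li and Khaneja \cite{Li} combined Lie brackets with polynomial approximation to control ensembles of spins. This method was developed in \cite{Beauchard,Zhang} and applied to a unicycle of unknown size in \cite{Becker}. In those systems the unknown parameters multiply known vector fields. Agrachev \emph{et al.} \cite{Agrachev} proved that generic finite ensembles are controllable, and treated continua under the hypothesis that the brackets span a dense space of functions of the parameter. For an FFSM, such density is the whole difficulty. Dozens of parameters enter through the inverse of a configuration-dependent inertia matrix, and their identifiability is not enough. If two robots were related by a change of frame that varies with the joint angles, no joint motion could hold both attitudes along every reference. To our knowledge, this possibility has not previously been examined.

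In this study, we rule it out for all \emph{regular} robots. Regularity is an explicit condition on the locked inertia matrix. For every geometry with at least two revolute joints, it holds outside a proper algebraic set of inertial parameters (Theorem~\ref{th:generic}). The proof of rigidity (Theorem~\ref{th:rigid}) lets the joint angles become complex and examines the poles of the momentum equation. We then show that one open-loop joint trajectory, arbitrarily close to a given reference, keeps the attitude error arbitrarily small on a given compact set of regular robots and drives it to zero for every regular robot (Theorems~\ref{th:track} and~\ref{th:main}). Neither redundancy nor attitude sensing is used. We assume an ideal joint servo without rate limits, and a compatibility condition on the angular momentum that is also necessary. The accuracy concerns joint angles and attitude; velocities and the inertial position of the end-effector are not prescribed. Near a generic robot and with zero momentum, the length of a point-to-point motion grows more slowly than any power of the inverse accuracy (Theorem~\ref{th:length}). Finally, some exceptional set is unavoidable, since the open-loop result fails for planar manipulators (Theorem~\ref{th:planar}).

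The remainder is arranged as follows. Section II gives the model and defines regularity. Section III proves genericity and rigidity. Section IV constructs the joint trajectories, Section V treats the planar case, and Section VI concludes.

\section{PRELIMINARIES}

\subsection{Dynamics of FFSMs}

The system consists of a spacecraft (body $0$) and $n\ge2$ rigid links. Revolute joint $k$, with angle $\phi_k$, attaches body $k$ to a body of smaller index. This tree is fixed throughout, and may describe one serial arm or several arms. A \emph{robot} is a parameter vector $a$ with two parts. Its \emph{geometry} gives the position and direction of each joint axis at $\phi=0$ in the spacecraft frame. Its $10(n+1)$ \emph{inertial parameters} give the mass and the first and second moments of each body at $\phi=0$. Each body has positive mass and a positive definite second moment about its center of mass (CM), so the inertial parameters range over an open convex set. A payload counts as part of the link that holds it.

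Let $E$ be the identity matrix, $[v]$ the matrix of $x\mapsto v\times x$, and $\|\cdot\|$ the operator norm. Let $r(\phi)$ be the position of a mass element relative to the system CM, in the spacecraft frame. The locked inertia matrix and the columns of the coupled inertia matrix $H_{bm}$ are
\begin{equation}\label{eq:H}
H=\int (r^Tr\,E-rr^T)\,dm,\qquad h_k=\int r\times\partial_k r\,dm,
\end{equation}
where $\partial_k=\partial/\partial\phi_k$. If $R\in\SO$ is the spacecraft attitude and $\dot R=R[\omega_b]$, then the angular momentum $p=R(H\omega_b+H_{bm}\dot\phi)$ about the CM is constant \cite{Xu}. Hence
\begin{equation}\label{eq:model}
\dot R=R\Big[H^{-1}R^Tp+\sum_k A_k\dot\phi_k\Big],\qquad A_k=-H^{-1}h_k .
\end{equation}
We take $R(0)=E$ unless stated otherwise. The linear momentum does not enter.

\subsection{Curvature and Similar Robots}

When $p=0$, the attitude depends only on the joint path. It is the parallel transport of the connection $A=\sum A_k\,d\phi_k$ \cite{Montgomery}. The covariant derivatives and the curvature are
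\[
\nabla_kW=\partial_kW+A_k\times W,\qquad F_{jk}=\partial_jA_k-\partial_kA_j+A_j\times A_k .
\]
Let $\WW$ be the smallest real vector space of maps $W(\phi,a)\in\RR^3$ that contains all $F_{jk}$ and is closed under cross products and all $\nabla_k$.

Primes will denote quantities of a second robot $a'$. We call $a'$ \emph{similar} to $a$ if there are constants $c>0$ and $g\in\SO$ such that
\begin{equation}\label{eq:similar}
H'=c\,gHg^T,\qquad H_{bm}'=c\,gH_{bm}\qquad\text{for all }\phi .
\end{equation}
In that case $A'=gA$, and $W'=gW$ for every $W\in\WW$.

\subsection{Regular Robots}

Put $w_k=e^{i\phi_k}$. The entries of $H$ and $h_k$ lie in the ring $\LL=\CC[w_1^{\pm1},\dots,w_n^{\pm1}]$, so they are defined for complex joint angles. The units of $\LL$ are the nonzero multiples of monomials, and a unit that is real for all real $\phi$ is constant. The connection is holomorphic outside
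\[
Z=\{w\in(\CC^*)^n:\det H=0\}.
\]

We examine the limit $w_1\to\infty$. Choose the origin on the first joint axis and coordinates in which its direction is $z=e_3$. Write $x_\pm=x_1\pm ix_2$ and $\psi=(\phi_2,\dots,\phi_n)$. Then
\[
r=b(\psi)+e^{\phi_1[z]}q(\psi).
\]
Here $q$ is obtained by taking the position at $\phi_1=0$ on the bodies carried by joint $1$, taking zero on the other bodies, and subtracting the mass average. The function $b$ is defined in the same way from the other bodies. Let $Q$ and $B$ be the first moments of these two parts at $\phi_1=0$. They depend on disjoint sets of joint angles, and $\int bq^T dm=-BQ^T/m_{\rm t}$, where $m_{\rm t}$ is the total mass.

We pass to a frame halfway between the two parts. Let $U=e^{\phi_1[z]/2}$, $\sigma=e^{-i\phi_1/2}$ and $y=\sigma U^{-1}r$, so that
\[
y_+=q_++\sigma^2b_+,\qquad y_-=b_-+\sigma^2q_-,\qquad y_3=\sigma(b_3+q_3).
\]
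From \eqref{eq:H}, the scaled inertia matrix and the connection in this frame are
\begin{equation}\label{eq:mid}
\begin{aligned}
S&:=\sigma^2U^{-1}HU=\int(y^Ty\,E-yy^T)\,dm,\\
\tilde A&:=U^{-1}A+\tfrac12z\,d\phi_1=-S^{-1}\int y\times dy\,dm .
\end{aligned}
\end{equation}
Both integrals are polynomial in $\sigma$. At $\sigma=0$ we have $y_3=0$, so $S$ is block diagonal with blocks of sizes $2$ and $1$. Its last diagonal entry and its determinant there are
\begin{equation}\label{eq:kappa}
\lambda=-B_-Q_+/m_{\rm t},\qquad \kappa=\tfrac14\lambda(\lambda^2-PD),
\end{equation}
where $P=\int b_-^2\,dm$ and $D=\int q_+^2\,dm$. Equivalently, $\lambda(\psi)$ is the coefficient of $w_1$ in $z^THz$, and $\kappa(\psi)$ is the coefficient of the highest power $w_1^3$ in $\det H$. Wherever $\kappa\ne0$, the form $\tilde A$ is holomorphic in $(\sigma,\psi)$ at $\sigma=0$. Since $(y\times dy)_3=(y_-dy_+-y_+dy_-)/2i$, its restriction to $\sigma=0$ is
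\begin{equation}\label{eq:limit}
\tilde A|_{\sigma=0}=\frac i2\,z\,\frac{d\nu}{\nu},\qquad \nu=Q_+/B_- .
\end{equation}

A zero of $\kappa$ is called simple if $d\kappa\neq0$ there. We call a robot \emph{regular} if
\begin{itemize}
\item[(R1)] $\det H$ is irreducible in $\LL$;
\item[(R2)] among complex $\psi$, $\kappa$ has a simple zero with $\lambda=0$ and a simple zero with $\lambda\ne0$.
\end{itemize}
These conditions do not depend on the choice of spacecraft frame. They have two consequences.

\emph{Residues.} Let $\psi^*$ be a simple zero of $\kappa$, with $\partial_j\kappa(\psi^*)\ne0$. Near $(0,\psi^*)$ the equation $\det S=0$ can be solved for $\phi_j$, and the solutions with $\sigma\ne0$ parametrize an open part of $Z$. At each solution, $\tilde A_j$ has at most a simple pole in $\phi_j$. Its residue
\[
\zeta=-\frac{\adj S}{\partial_j\det S}\int y\times\partial_jy\,dm
\]
is continuous up to $\sigma=0$. Thus \eqref{eq:kappa} and \eqref{eq:limit} give, as the point approaches $(0,\psi^*)$,
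\begin{equation}\label{eq:res}
\zeta\to0\ \text{ if }\lambda(\psi^*)\ne0,\qquad \zeta\to\pm\tfrac i2z\ \text{ if }\lambda(\psi^*)=0 .
\end{equation}

\emph{No splitting.} Let $\mathbb F=\CC(w_2,\dots,w_n)$ and $J=e^{\pi[z]}$. For a regular robot, $\mathbb F^3$ is not the direct sum of two nonzero $J$-invariant subspaces that are orthogonal for the bilinear form $S$. Indeed, $S(-\sigma)=JS(\sigma)J$, so the Gram determinants of $S$ on such subspaces would be even polynomials in $\sigma$, of degrees at most $4$ and $8$. Their product would be a nonzero multiple of $\det S$. This has constant term $\kappa\neq0$ and, because $\det H$ is real for real $\phi$, degree $12$. So $\det H$ would factor in $\mathbb F[w_1^{\pm1}]$, contrary to (R1) and Gauss's lemma.

\section{RIGIDITY OF THE MOMENTUM EQUATION}

\subsection{Genericity of Regular Robots}

Fix any geometry. The Laurent polynomials in (R1) and (R2) have bounded degree, so regularity is a semialgebraic condition by the Tarski--Seidenberg theorem. A semialgebraic set with empty interior lies in a proper algebraic set \cite[Ch.~2]{BCR}. It is therefore enough to make any robot regular by an arbitrarily small change of its inertial parameters.

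We first obtain (R2), with $\phi_3=\dots=\phi_n=0$. Suppose that body $2$ is attached to body $1$, so that $B_-$ and $P$ are constants. (If it is attached to body $0$, exchange the roles of $B_-$, $P$ and body $0$ with those of $Q_+$, $D$ and body $1$.) Changing the first moment of body $2$ transversally to its axis adds to $Q$ a vector that runs around a circle, and a circle does not project to a point. So we can make $Q_+$ a nonconstant function of $w_2$, and we can make $B_-\ne0$ using body $0$. The first moment of body $1$ adds an arbitrary complex constant to $Q_+$, so we can give $\lambda$ a simple zero $t_1\in\CC^*$.

The second moments of bodies $1$ and $0$ add arbitrary complex constants to $D$ and $P$, and leave $\lambda$ unchanged. Make $D(t_1)\ne0$. Then $\lambda^2/D$ is a nonconstant rational function. For all but finitely many $P\ne0$, it takes the value $P$ with nonzero derivative at some $t_2\in\CC^*$ where $D\ne0$. By \eqref{eq:kappa}, $t_1$ and $t_2$ are the two zeros required in (R2). They persist under small changes of $P$.

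To obtain (R1), vary only the second moment of body $0$. This adds an arbitrary constant symmetric matrix $X$ to $H$. Regard the entries of $X$ as indeterminates. The polynomial $f=\det(H+X)$ is irreducible in $\LL[X]$, because the automorphism $X\mapsto X-H$ carries it to the irreducible polynomial $\det X$. It is therefore irreducible as a Laurent polynomial over the field $\CC(X)$. Over the algebraic closure of this field, the Galois group permutes its irreducible factors transitively.

Let $\lambda_1$ be the irreducible factor of $\lambda$ that vanishes at the point given by $t_1$. It has coefficients in $\CC$. It divides the leading coefficient of $f$ in $w_1$ exactly once, since it does so at $X=0$. Hence it divides the leading coefficient of exactly one factor of $f$. The Galois group fixes that factor, so there is no other, and $f$ is absolutely irreducible. By the Bertini--Noether theorem \cite[Sec.~9.4]{Fried}, an absolutely irreducible polynomial over $\CC(X)$ remains irreducible for all values of $X$ outside a proper algebraic set. These values include arbitrarily small real ones. This proves the following theorem.

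\begin{theorem}\label{th:generic}
For every tree with $n\ge2$ revolute joints and every geometry, the inertial parameters of the robots that are not regular lie in a proper algebraic subset of $\RR^{10(n+1)}$.
\end{theorem}

\subsection{Comparison of Two Regular Robots}

Let $a$ and $a'$ be regular. Rotate their spacecraft frames so that both first axes have direction $z$. Suppose that $g$ is a matrix of rational functions of $w$, with values in $\SO$ for real $\phi$ wherever it is defined, such that
\begin{equation}\label{eq:gauge}
dg=g[A]-[A']g .
\end{equation}
We show in four steps that $g$ is a constant rotation about $z$ and that \eqref{eq:similar} holds. Note that $\tilde g=U^{-1}gU$ satisfies \eqref{eq:gauge} with $\tilde A$ and $\tilde A'$.

\emph{Step 1: $g$ has no poles.} We use the classical test for resonance at a simple pole. Restrict \eqref{eq:gauge} to a complex disc with coordinate $t$, on which the connections have at most simple poles at $t=0$, with residues $\zeta$ and $\zeta'$. If $g=Gt^{-m}+\cdots$ with $G\ne0$ and $m\ge1$, then $-mG=G[\zeta]-[\zeta']G$. So a pole requires
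\begin{equation}\label{eq:test}
\|[\zeta]\|+\|[\zeta']\|\ge1 .
\end{equation}
Suppose that $g$ has a pole along an irreducible hypersurface $Y\subset(\CC^*)^n$. Then at all points of a dense open subset of $Y$ it has a pole on every transversal disc. By \eqref{eq:test} and (R1), $Y$ is $Z$ or $Z'$. Exchanging the robots and transposing $g$ if necessary, take $Y=Z$.

Apply the test to $\tilde g$ at such points approaching $(0,\psi^*)$, where $\psi^*$ is a simple zero of $\kappa$ with $\lambda\ne0$. By \eqref{eq:res}, $\zeta\to0$. If $Z'\ne Z$, the points can be chosen outside $Z'$, and $\zeta'=0$. If $Z'=Z$, then $\det H'/\det H$ is a real unit and hence constant. In that case $\psi^*$ is a simple zero of $\kappa'$ too, and $\|[\zeta']\|$ tends to $0$ or $1/2$. Both cases contradict \eqref{eq:test}. Thus $g$ has entries in $\LL$.

\emph{Step 2: $g$ is a rotation about $z$.} A Laurent polynomial in $\sigma$ that is real on $|\sigma|=1$ and has no pole at $0$ is constant. For real $\psi$ with $\kappa\kappa'\ne0$, both connections \eqref{eq:mid} are holomorphic at $\sigma=0$, so $\tilde g$ has no pole there by \eqref{eq:test}. Therefore $\tilde g$ depends only on $\psi$. Since $g$ has period $2\pi$ in $\phi_1$, $\tilde g$ commutes with $J$, which gives $\tilde gz=\pm z$.

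Let $u=e_1+ie_2$, so that $[z]u=-iu$. According to the sign, $\tilde gu=\beta u$ or $\tilde gu=\beta\bar u$. Here $\beta\in\LL$ has modulus one for real $\psi$, so it is a unit. Restricting \eqref{eq:gauge} to $\sigma=0$ and using \eqref{eq:limit}, we find in the two cases
\[
\beta^2=\mathrm{const}\cdot\nu/\nu'\qquad\text{or}\qquad\beta^2=\mathrm{const}\cdot\nu\nu' .
\]
Recall that $Q,Q'$ and $B,B'$ depend on disjoint sets of variables. In the second case $Q_+Q_+'$ and $B_-B_-'$ would both be units, and $\lambda$ would have no zero. So the first case holds. Thus $g=\tilde g$ is a rotation about $z$, and $Q_+'/Q_+$ and $B_-'/B_-$ are units.

\emph{Step 3: $g$ is constant.} By (R2) and the second limit in \eqref{eq:res}, $A$ has a pole along $Z$. Hence some $v=(\adj H)h_k$ does not vanish identically on $Z$. By \eqref{eq:gauge} and Step 1, $A_k'-gA_k$ has entries in $\LL$. So does $H'A_k'=-h_k'$, and therefore so does $H'gA_k=-H'gv/\det H$. It follows that $H'gv=0$ on $Z$. On $Z$ the matrix $\adj H$ has rank at most one, and its range is spanned by $v$ wherever $v\ne0$. Thus $H'g\adj H=0$ on $Z$, and by (R1) the matrix $g^TH'gH^{-1}$ has entries in $\LL$. Its conjugate by $U$ is
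\[
M=g^TS'g\,S^{-1}.
\]
For real $\psi$ with $\kappa\ne0$, $M$ is a Laurent polynomial in $\sigma$, real on $|\sigma|=1$ and holomorphic at $0$. So it equals its value at $\sigma=0$, which is block diagonal with last entry $\lambda'/\lambda$. This entry is real, and it is a unit by Step 2, so it is a constant $c$. Its two factors $Q_+'/Q_+$ and $B_-'/B_-$ involve disjoint variables, so each is constant. Hence $\beta$ and $g$ are constant.

\emph{Step 4: $M=cE$.} For real $\phi$, $M$ is a product of two positive definite matrices. It is therefore diagonalizable, and $c>0$. Put $\Lambda=M^T-cE$. Then $\Lambda$ and $\Lambda^2$ have the same rank over $\mathbb F$, so $\mathbb F^3$ is the direct sum of the kernel and the range of $\Lambda$. Both are $J$-invariant because $\Lambda$ is block diagonal. They are orthogonal for $S$ because the symmetry of $MS$ gives $S\Lambda=\Lambda^TS$. The kernel contains $z$, so the absence of splitting forces $\Lambda=0$. Thus $H'=c\,gHg^T$. As $g$ is constant, \eqref{eq:gauge} gives $A'=gA$, and \eqref{eq:similar} follows.

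\subsection{Independence of the Reactions}

Consider the Lie algebras
\[
\mathfrak h_a(\phi)=\{W(\phi,a):W\in\WW\},\qquad
\mathfrak h_{a,a'}(\phi)=\{(W(\phi,a),W(\phi,a')):W\in\WW\}.
\]
Their dimensions do not depend on $\phi$. To see this, let $T(t)$ be the zero-momentum attitude along the line $\phi+te_k$. The $m$th derivative of $TW$ is $T\nabla_k^mW$. By analyticity, $(T,T')$ maps $\mathfrak h_{a,a'}(\phi+te_k)$ into $\mathfrak h_{a,a'}(\phi)$, and the argument is reversible.

Let $a$ be regular. A subalgebra of $(\RR^3,\times)$ has dimension $0$, $1$ or $3$. If $\dim\mathfrak h_a=1$, choose $W(\cdot,a)\not\equiv0$. Each $\nabla_kW$ is parallel to $W$, so the half-turn $g=2WW^T/(W^TW)-E$ satisfies \eqref{eq:gauge} with $a'=a$. By Section III-B, $g=J$ and $H=JHJ$. Then $z$ and $z^\perp$ give a splitting, which is impossible.

If $\dim\mathfrak h_a=0$, the curvature vanishes. Near a smooth point of $Z$ take coordinates $(t,x)$ with $t=\det H$, and write
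\[
A=t^{-1}\Big(\zeta(x)\,dt+\sum_j\beta_j(x)\,dx_j\Big)+\text{holomorphic terms}.
\]
The vectors $\zeta$ and $\beta_j$ lie in the range of $\adj H$, so they are parallel. The coefficient of $t^{-2}$ in $F_{tj}$ is then $-\beta_j$, so $\beta_j=0$, and $\zeta$ is the residue on every transversal disc. The coefficient of $t^{-1}$ now gives $\partial_j\zeta=\zeta\times A_j|_{t=0}$. Thus $\zeta^T\zeta$ is locally constant on the smooth part of $Z$, which is connected by (R1). This number is unchanged by passing to $\tilde A$, so by (R2) and \eqref{eq:res} it approaches both $0$ and $-1/4$. This contradiction shows that $\mathfrak h_a=\RR^3$.

For two regular robots, $\mathfrak h_{a,a'}$ therefore projects onto both factors. Its intersection with either factor is an ideal, and $(\RR^3,\times)$ is simple. So it is either $\RR^6$ or the graph of an automorphism $g(\phi)\in\SO$ (Goursat's lemma). In the latter case $g=(W_1',W_2',W_3')(W_1,W_2,W_3)^{-1}$ for suitable $W_j\in\WW$, so $g$ is rational. The identity $\nabla_k'(gW)=g\nabla_kW$ is then \eqref{eq:gauge}, and the robots are similar by Section III-B. We have arrived at the rigidity theorem.

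\begin{theorem}\label{th:rigid}
If $a$ is regular, then $\mathfrak h_a(\phi)=\RR^3$ for every $\phi$. If $a$ and $a'$ are regular and not similar, then $\mathfrak h_{a,a'}(\phi)=\RR^3\oplus\RR^3$ for every $\phi$.
\end{theorem}

\section{OPEN-LOOP ZERO REACTION CONTROL}

\subsection{Problem Formulation}

As in \cite{Xu}, the joint servo is assumed to reproduce the commanded joint trajectory exactly. We are given a joint reference $\phi_d$ and a set of possible robots, each with an angular momentum $p(a)$ that is continuous in $a$. We seek one trajectory $\phi(t)$, independent of $a$ and of all measurements, that stays near $\phi_d(t)$ and keeps $R(t,a)$ near $E$.

Similar robots cannot be steered independently. We call a momentum $p(a)$, a vector function $f(a)$ or an attitude $R(a)$ \emph{compatible} if, whenever \eqref{eq:similar} holds, we have respectively
\[
p(a')=c\,gp(a),\qquad f(a')=gf(a),\qquad R(a')=gR(a)g^T .
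\]
Zero momentum is compatible. So is the unknown momentum $p(a)=H_{bm}(\phi(0),a)\dot\phi(0)$ of a robot whose spacecraft starts at rest while its joints move at known rates. If $p$ and the initial attitude are compatible, then by \eqref{eq:model} the attitude remains compatible.

\subsection{Trajectory Design on a Finite Interval}

Let $K$ be a compact set of regular robots. All norms in this subsection are maxima over $K$. The design combines the cyclic corrections of \cite{Vafa} with the approximation method of \cite{Li,Zhang}, which Theorem~\ref{th:rigid} makes applicable.

\emph{Density.} For fixed $\phi$, every continuous compatible $f:K\to\RR^3$ is a uniform limit of functions $W(\phi,\cdot)$ with $W\in\WW$. To prove this, let $\mathcal A$ be the algebra generated by the constants and the triple products $\det(W_1,W_2,W_3)$. The vector identity
\begin{equation}\label{eq:triple}
\sum_{j=1}^3(W_j\times W_{j+1})\times(W_{j+2}\times W)=-2\det(W_1,W_2,W_3)\,W,
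\end{equation}
with indices modulo $3$, shows that $\mathcal A\WW\subset\WW$. Evaluated at $\phi$, the elements of $\mathcal A$ are constant on similarity classes, and they separate different classes by Theorem~\ref{th:rigid}. The space $\bar K$ of classes in $K$ is thus compact and Hausdorff, and $\mathcal A$ is dense in $C(\bar K)$ by the Stone--Weierstrass theorem. Each $|W-f|$ is a continuous function on $\bar K$. Since $\mathfrak h_a=\RR^3$, finitely many open sets $\{|W_j-f|<\eps\}$ cover $\bar K$. A subordinate partition of unity gives $|\sum\chi_jW_j-f|<\eps$, and it remains to approximate each $\chi_j$ by an element of $\mathcal A$.

\emph{Loops.} By a loop we mean a closed polygonal joint path. Its \emph{rotation} $V(a)$ is the final attitude for $p=0$ and $R(0)=E$. Concatenation multiplies rotations and reversal inverts them. We claim that for all $W\in\WW$, $\phi\in\RR^n$, $|s|\le1$ and $0<\eps\le1/2$, there is a loop at $\phi$ with
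\begin{equation}\label{eq:loop}
\|V-e^{s[W(\phi)]}\|\le\eps,\qquad \text{length}\le\eps^{-C_W},
\end{equation}
where $C_W$ depends only on $W$ and $K$. Moreover, the joints stay within $\eps$ of $\phi$, and the attitude stays within $\|sW(\phi)\|+\eps$ of $E$.

We use induction on the construction of $W$. It suffices to find, for small $\tau$, a loop with rotation $E+\tau^2[W]+O(\tau^3)$, joint and attitude excursions $O(\tau)$, and length polynomial in $1/\tau$. One then repeats this loop or its reverse $\lfloor|s|/\tau^2\rfloor$ times. For $F_{jk}$, take a coordinate square of side $\tau$. For $c_1W_1+c_2W_2$, $W_1\times W_2$ and $\nabla_kW_1$, take respectively
\[
e^{\tau^2c_1[W_1]}e^{\tau^2c_2[W_2]},\qquad
e^{\tau[W_1]}e^{\tau[W_2]}e^{-\tau[W_1]}e^{-\tau[W_2]},\qquad
Te^{\tau[W_1(\phi+\tau e_k)]}T^{-1}e^{-\tau[W_1(\phi)]}.
\]
Here $T=E+\tau[A_k]+O(\tau^2)$ is produced by the segment from $\phi$ to $\phi+\tau e_k$, and each exponential is realized with accuracy $\tau^3$ by the induction hypothesis. Expanding the products proves the claim.

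\emph{Tracking.} Let $p$ be compatible, and let $R_d(t,a)$ be a continuous compatible attitude reference with $R(0,a)=R_d(0,a)$. Fix a small $\eta>0$. Choose nodes $t_j$ so close that $\phi_d$ and $R_d$ vary by less than $\eta$ on each $[t_j,t_{j+1}]$, and that the attitude varies by less than $\eta$ there if the joints move straight from $\phi_d(t_j)$ to $\phi_d(t_{j+1})$.

Suppose that $\phi(t_j)=\phi_d(t_j)$ and $\|R-R_d\|\le\eta$ at $t_j$. Make the straight motion in the first half of the interval. If the joints then rested, the attitude at $t_{j+1}$ would be a continuous compatible function $R^*$ within $3\eta$ of $R_d(t_{j+1})$. The principal logarithm gives $R_d(t_{j+1})=R^*e^{[f]}$, with $f$ continuous, compatible and of size $O(\eta)$. By density and \eqref{eq:loop}, some loop at $\phi_d(t_{j+1})$ has rotation within $\eta/2$ of $e^{[f]}$ and excursions $O(\eta)$.

Run this loop during the last $\delta$ units of time of the interval. If $V(t)$ is the zero-momentum attitude along it, then
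\[
\frac{d}{dt}(RV^T)=R[H^{-1}R^Tp]V^T ,
\]
which is bounded independently of the joint rates. Hence $R(t_{j+1})=R^*V+O(\delta)$. For small $\delta$ the error at $t_{j+1}$ is again at most $\eta$, and all errors within the interval are $O(\eta)$, uniformly in $j$.

The trajectory is smooth if each segment is traversed with all derivatives vanishing at its ends. A prescribed initial joint velocity is matched by a short initial out-and-back motion, whose effect is included in $R^*$. This proves the following theorem.

\begin{theorem}\label{th:track}
Let $K$ be a compact set of regular robots with a continuous compatible momentum. Let $\phi_d:[0,t_f]\to\RR^n$ be continuous, let $R_d:[0,t_f]\times K\to\SO$ be continuous and compatible, and let $R(0,a)=R_d(0,a)$. For every $\eps>0$ there is a smooth joint trajectory, with the same endpoints as $\phi_d$ and any prescribed initial velocity, such that
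\[
|\phi(t)-\phi_d(t)|\le\eps,\qquad\|R(t,a)-R_d(t,a)\|\le\eps\qquad\text{for all }t\in[0,t_f],\ a\in K .
\]
\end{theorem}

\emph{REMARK} 1. Taking $K=\{a,a'\}$ gives an identifiability statement. If every loop at one configuration turns two regular robots through equal angles, then the robots are similar. Thus the net rotation angles alone determine $H$ and $H_{bm}$ among regular robots, up to scale and choice of frame.

\subsection{Trajectory Design for All Time and All Regular Robots}

Let $\PP$ be a union of compact sets $K=K_0\subset K_1\subset\cdots$ of regular robots, with a continuous compatible momentum. The set of all regular robots is such a union, because it is semialgebraic. Given a continuous tolerance $\eps(t)>0$, put $\eps_m=\frac12\min_{[0,m+2]}\eps$.

A robot outside $K_m$ may acquire a large error before it is attended to. We remove that error without disturbing the other robots by keeping a path from the current attitude back to $E$. At time $m$ we maintain $\phi(m)=\phi_d(m)$ and a continuous compatible $G_m:[0,1]\times\PP\to\SO$ with
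\[
G_m(0,a)=R(m,a),\qquad G_m(1,a)=E .
\]
For $m\ge1$ we also require $\|G_m-E\|\le\eps_{m-1}$ on $K_{m-1}$. Start with $G_0=E$. On $[m,m+1]$ apply Theorem~\ref{th:track} to $K_m$, with reference $G_m(t-m,a)$ and accuracy $\eps_m$. The attitude error is at most $\eps_m+\eps_{m-1}\le\eps(t)$ on $K_{m-1}$, and at most $\eps_0$ on $K_0$ when $m=0$. Now define, on all of $\PP$,
\[
G_{m+1}(s,a)=R(m+1-s,a)\,G_m(1-s,a)^T .
\]
This has the required values at $s=0$ and $s=1$, and it is within $\eps_m$ of $E$ on $K_m$. The induction therefore continues. The pieces join smoothly when each begins and ends at rest as above.

Compatibility of the momentum cannot be dropped. If it fails, a similarity reduces the situation to one robot with two momenta $p\ne p'$. For any joint motion, the two attitudes satisfy
\[
\frac d{dt}(R'R^T)=R'[H^{-1}(R'^Tp'-R^Tp)]R^T .
\]
If both stay within $\eps$ of $E$ on $[0,1]$, integration gives $\int_0^1H^{-1}(p'-p)\,dt=O(\eps)$. The scalar product of the left side with $p'-p$ is at least $|p'-p|^2/\max_\phi\|H\|$, so $\eps$ is bounded below. We have obtained the main result.

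\begin{theorem}\label{th:main}
Let $\PP$ be the set of all regular robots, or any countable union of compact subsets of it, and let $p$ be a continuous compatible momentum on $\PP$. Let $K\subset\PP$ be compact, and let $\phi_d(t)$ and $\eps(t)>0$ be continuous on $[0,\infty)$. Then there is one smooth joint trajectory, starting at $\phi_d(0)$ with any prescribed velocity, such that
\begin{enumerate}
\item $|\phi(t)-\phi_d(t)|\le\eps(t)$ for all $t\ge0$;
\item $\|R(t,a)-E\|\le\eps(t)$ for all $t\ge0$ and all $a\in K$;
\item for each $a\in\PP$, $\|R(t,a)-E\|\le\eps(t)$ for all sufficiently large $t$.
\end{enumerate}
In particular, if $\eps(t)\to0$, then $\phi-\phi_d\to0$ and $R(t,a)\to E$ for every $a\in\PP$. Conversely, if $p$ is not compatible on $K$, no joint trajectory satisfies 2) for a sufficiently small constant tolerance.
\end{theorem}

\emph{REMARK} 2. By Theorem~\ref{th:generic}, $K$ can fill any bounded open region of inertial parameters except for a part of arbitrarily small volume. The corrections respect joint limits and clearances that $\phi_d$ satisfies with a margin. They may be fast, however, and unlike \cite{Xu} we do not claim that $\omega_b\to0$. When $p=0$, the same path can be traversed as slowly as the actuators require, with the same accuracy along the path. The end-effector approximately follows the motion that $\phi_d$ would give it at fixed attitude. That motion depends on $a$, so it is not a prescribed inertial trajectory.

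\subsection{Length of Point-to-Point Motions}

Let $p=0$ and fix configurations $\phi^0,\phi^1$. Denote by $L(\eps)$ the infimum of the lengths of polygonal paths from $\phi^0$ to $\phi^1$ whose final attitude is within $\eps$ of $E$ for all $a\in K$. Let $\mathcal M$ be the manifold of all robots, or of all robots with a given geometry. We bound $L(\eps)$ when $K$ is a small neighborhood in $\mathcal M$ that does not shrink with $\eps$. The upper bound uses the evaluation of formulas by commutators, an idea of Barrington \cite{Barrington}, and the Solovay--Kitaev recursion \cite{Dawson}. Below, $C$ denotes constants that may change from line to line. All loops are based at $\phi^1$, and elements of $\WW$ are evaluated there.

\emph{Coordinates.} Choose triple products $x_1,\dots,x_d$ whose differentials are independent somewhere on $\mathcal M$, with $d$ maximal. The regular robots form a dense semialgebraic set, and the $x_i$ are analytic. So there is an open dense set of $a_0$ near which all robots are regular and the $dx_i$ are independent. By maximality, every triple product is constant on the local level sets of $x$. By Theorem~\ref{th:rigid}, these level sets consist of similar robots, which have equal attitude errors. We may therefore restrict attention to an analytic slice through $a_0$ with coordinates $x$.

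By Theorem~\ref{th:track}, fix a path from $\phi^0$ to $\phi^1$ whose final attitude is $e^{-[f_0(x)]}$ near $a_0$, with $|f_0|<1/2$ at $a_0$. Choose $W_1,W_2,W_3\in\WW$ equal to $e_1,e_2,e_3$ at $a_0$. For power series with real vector or matrix coefficients, use the submultiplicative norms
\[
\|f\|_\rho=\sum_\alpha\|f_\alpha\|\rho^{|\alpha|}.
\]
Translate $x$ to vanish at $a_0$ and multiply it by a large constant. Then $f_0$, the $A_k$ for all real $\phi$, and $(W_1,W_2,W_3)^{-1}$ are holomorphic for $|x_i|<5$, and $\|f_0\|_2\le1$. Take for $K$ a compact neighborhood of $a_0$ on which $|x_i|\le1$. The proof of \eqref{eq:loop} uses only submultiplicativity and smoothness in $\phi$, so it holds in the norm $\|\cdot\|_2$ as well.

\emph{Coarse approximation.} Fix $\eps_0>0$. We claim that if $0<\eta\le1/2$, $1+\eta\le\rho\le2$ and $\|f\|_\rho\le1$, then some loop satisfies
\begin{equation}\label{eq:coarse}
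\|V-e^{[f]}\|_{\rho-\eta}\le\eps_0,\qquad\text{length}\le L_0:=\exp\big(C\log^2(1/\eta)\big).
\end{equation}
Work in the norm $\|\cdot\|_{\rho-\eta}$, in which multiplication by $\xi_i=x_i/(\rho-\eta)$ is an isometry. By a formula we mean a binary tree whose operations are $u\times v$ and $c_1u+c_2v$ with $|c_1|,|c_2|\le1$. Its leaves are the $W_j$ and the factors of the triple products $x_i$. We first approximate $f$ within $\eps_0/C$ by a formula of depth $O(\log(1/\eta))$, all of whose intermediate values are bounded by a constant.

By \eqref{eq:triple}, multiplication by $\xi_i$ takes bounded depth. Write $e_j=\sum_lc_{jl}(x)W_l$ and truncate the coefficients at degree $m$. Since $\|c_{jl}\|_4<\infty$, this approximates $e_j$ and $\xi_ie_j$ within $C2^{-m}$ in depth $O(m)$. Next, truncating $f$ at degree $N=\lceil C/\eta\rceil$ changes it by at most $e^{-\eta N/2}$. The identity
\[
\xi^{\alpha+\beta}e_j=(\xi^\alpha e_{j+1})\times(\xi^\beta e_{j+2})
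\]
produces each monomial of degree at most $N$ in additional depth $O(\log N)$, and multiplies errors by at most $N^C$. The $O(N^d)$ coefficients of the truncation have absolute sum at most $\sqrt3$, so they can be added in depth $O(\log N)$ with bounded partial sums. Taking $m=\lceil C\log N\rceil$ gives the required formula.

Now let $1/\tau$ be an integer. For each node $u$ of height $\ell$ and each $|s|\le\tau$, we construct a loop with
\[
\|V-E-s[u]\|\le C^{\ell+1}\tau^2,\qquad\text{length}\le\tau^{-C}(4/\tau)^\ell,
\]
provided that $C^{\ell+1}\tau\le1$. For leaves use \eqref{eq:loop}, and for linear combinations concatenate. For $u\times v$, the commutator of the loops for $su$ and $\tau v$ has rotation $E+s\tau[u\times v]$, up to a constant times $\tau$ times the previous error bound. Repeat it $1/\tau$ times. Finally, repeat the loop for the root, with $s=\tau$, $1/\tau$ times. Since $\ell=O(\log N)$, taking for $\tau$ a sufficiently large fixed power of $1/N$ proves \eqref{eq:coarse}.

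\emph{Refinement.} We show by induction on $m$ that if $1+2^m\eta\le\rho\le2$ and $\|f\|_\rho\le1$, then some loop of length at most $13^mL_0$ satisfies
\[
\|V-e^{[f]}\|_{\rho-2^m\eta}\le\eps_m,\qquad\text{where }\eps_{m+1}=C_1\eps_m^{3/2}.
\]
Here $C_1$ is an absolute constant and $\eps_0$ is sufficiently small. Given the loop for $m$, write $V^{-1}e^{[f]}=e^{[v]}$, where $\|v\|_{\rho-2^m\eta}\le\delta^2:=C\eps_m$. Then
\[
v=\sum_{j=1}^3(\delta e_{j+1})\times(v_je_{j+2}/\delta),
\]
and each of the six factors has norm at most $\delta$. Apply the induction hypothesis to these factors at radius $\rho-2^m\eta$. The product of the three commutators of the resulting loops is $e^{[v]}+O(\delta^3)$ at radius $\rho-2^{m+1}\eta$. Appending these twelve loops completes the induction.

We reach $\eps_m\le\eps$ with $m=O(\log\log(1/\eps))$. With $f=f_0$, $\rho=2$ and $\eta=2^{-m}$, the loop has length $\exp O(m^2)$. Appending it to the fixed path leaves an error of at most $\eps$ on $K$.

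\emph{Lower bound.} Starting from $a_0$, add $sE$ to the inertia tensor of body $1$. The connection becomes
\[
-(H+sE)^{-1}(H_{bm}\,d\phi+sz\,d\phi_1).
\]
It is holomorphic in $s$ and uniformly bounded on the Riemann sphere outside a fixed closed disc in the open left half-plane. The final attitude $R_s$ of a path of length $L$ is holomorphic on the same domain, with $\|R_s\|\le e^{CL}$ and $R_\infty=e^{-(\phi_1^1-\phi_1^0)[z]}$. If the error is at most $\eps$ on $K$, then $\|R_s-E\|\le\eps$ on a fixed interval $[0,s_0]$. The two-constants theorem \cite[Sec.~4.3]{Ransford}, applied to the subharmonic function $\log\|R_s-E\|$, gives
\[
\|R_\infty-E\|\le\eps^\theta(1+e^{CL})^{1-\theta},
\]
where $\theta\in(0,1)$ is the harmonic measure of that interval seen from $\infty$. The two bounds yield the following theorem.

\begin{theorem}\label{th:length}
Let $p=0$ and fix $\phi^0,\phi^1$. Every robot in an open dense subset of $\mathcal M$ has a compact neighborhood $K$ and a constant $C$ such that, for all small $\eps$,
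\[
L(\eps)\le\exp\big(C(\log\log(1/\eps))^2\big).
\]
If $\phi_1^1-\phi_1^0\notin2\pi\mathbb Z$, then also $L(\eps)\ge C^{-1}\log(1/\eps)$, and no path of finite length has zero error on all of $K$.
\end{theorem}

\section{PLANAR MANIPULATORS}

Zero reaction controllers are often evaluated on planar systems, such as the three-joint example of \cite{Xu}. We now show that these behave differently. Consider a serial arm whose axes are all parallel to $z$ and whose bodies are all symmetric about one plane normal to $z$. Such a robot has a splitting, so it is not regular. Let $p=0$. The spacecraft then turns only about $z$, and we write $H$ and $h_k$ for the scalars $z^THz$ and $z^Th_k$.

We allow two uncertainties. The joint zeros have offsets $\eta\in\RR^n$ with $|\eta|\le\delta_1$. In addition, an amount $\tau_k$ of moment of inertia about $z$ is moved from body $k-1$ to body $k$. Here $|\tau|\le\delta_2$, with $\delta_2$ small enough that the bodies remain physical. This transfer leaves $H$ unchanged and adds $\tau_k$ to $h_k$. Along any joint path from $\phi^0$ to $\phi^1$, the spacecraft therefore turns through
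\[
\Theta(\eta,\tau)=-\int\sum_k\frac{h_k(\phi+\eta)+\tau_k}{H(\phi+\eta)}\,d\phi_k .
\]
Differentiation under the integral produces the exact form $-d(1/H)$, so that
\begin{equation}\label{eq:planar}
\sum_k\frac{\partial^2\Theta}{\partial\eta_k\,\partial\tau_k}=\frac1{H(\phi^0+\eta)}-\frac1{H(\phi^1+\eta)}
\end{equation}
for every path. Let $\Delta$ be the mean of the right side over the ball $|\eta|\le\delta_1$. By the divergence theorem, $|\nabla_\tau\Theta|\ge\delta_1|\Delta|/n$ at some $\eta$ on the boundary of this ball. Since $\Theta$ is affine in $\tau$, its values cover an interval of length at least $2\delta_1\delta_2|\Delta|/n$. This gives the following theorem.

\begin{theorem}\label{th:planar}
For the planar family above with zero momentum, every joint path from $\phi^0$ to $\phi^1$ leaves some member with a final attitude error, measured as an angle modulo $2\pi$, of at least
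\[
\min\{\pi,\ \delta_1\delta_2|\Delta|/n\}.
\]
If $H(\phi^0)\ne H(\phi^1)$, this is positive for all sufficiently small $\delta_1,\delta_2>0$.
\end{theorem}

\emph{REMARK} 3. The bound holds for any number of joints, so redundancy does not remove it. For this family, arbitrary accuracy requires information about the actual robot. By Theorems~\ref{th:generic} and~\ref{th:main}, that requirement disappears on compact sets of generic three-dimensional mass distributions, even when all joint axes remain parallel.

\section{Conclusion}

In this work, the momentum equation of a regular FFSM has been shown to be rigid, and almost every mass distribution on every revolute tree with at least two joints has been shown to be regular. With an ideal joint servo and a compatible momentum, one open-loop trajectory consequently regulates the attitude of all regular robots while following a joint reference to any prescribed accuracy. Open-loop control does not suffice for incompatible momenta or for the planar family of Section V, and exact cancellation is excluded in the setting of Theorem~\ref{th:length}. The constructions are existence proofs, and their constants have not been optimized. It remains to classify the exceptional robots, to close the gap in Theorem~\ref{th:length}, and to compute short compensating motions for particular manipulators.

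\begin{thebibliography}{99}

\bibitem{Vafa} Z. Vafa and S. Dubowsky, ``On the dynamics of space manipulators using the virtual manipulator, with applications to path planning,'' \emph{J. Astronaut. Sci.}, vol. 38, no. 4, pp. 441--472, 1990.

\bibitem{Nakamura} Y. Nakamura and R. Mukherjee, ``Nonholonomic path planning of space robots via a bidirectional approach,'' \emph{IEEE Trans. Robot. Autom.}, vol. 7, no. 4, pp. 500--514, 1991.

\bibitem{Tortopidis} I. Tortopidis and E. Papadopoulos, ``On point-to-point motion planning for underactuated space manipulator systems,'' \emph{Robot. Auton. Syst.}, vol. 55, pp. 122--131, 2007.

\bibitem{Bhundiya} H. G. Bhundiya, A. Soval, and K. Albee, ``More than a manipulator: Planning propellant-free attitude maneuvers for free-floating spacecraft,'' arXiv:2607.12130, 2026.

\bibitem{Nenchev} D. Nenchev, Y. Umetani, and K. Yoshida, ``Analysis of a redundant free-flying spacecraft/manipulator system,'' \emph{IEEE Trans. Robot. Autom.}, vol. 8, no. 1, pp. 1--6, 1992.

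\bibitem{Yoshida} K. Yoshida, K. Hashizume, and S. Abiko, ``Zero reaction maneuver: Flight validation with ETS-VII space robot and extension to kinematically redundant arm,'' in \emph{Proc. IEEE Int. Conf. Robot. Autom.}, 2001, pp. 441--446.

\bibitem{Naveen} B. Naveen, S. V. Shah, and A. K. Misra, ``Momentum model-based minimal parameter identification of a space robot,'' arXiv:1809.00367, 2018.

\bibitem{Wensing} P. M. Wensing, G. Niemeyer, and J.-J. E. Slotine, ``A geometric characterization of observability in inertial parameter identification,'' arXiv:1711.03896, 2017.

\bibitem{Nguyen} T. C. Nguyen-Huynh and I. Sharf, ``Adaptive reactionless motion and parameter identification in postcapture of space debris,'' \emph{J. Guid. Control Dyn.}, vol. 36, no. 2, pp. 404--414, 2013.

\bibitem{Xu} S. Xu, H. Wang, D. Zhang, and B. Yang, ``Adaptive zero reaction motion control for free-floating space manipulators,'' arXiv:1402.5586, 2014.

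\bibitem{Li} J.-S. Li and N. Khaneja, ``Ensemble control of Bloch equations,'' \emph{IEEE Trans. Autom. Control}, vol. 54, no. 3, pp. 528--536, 2009.

\bibitem{Beauchard} K. Beauchard, J.-M. Coron, and P. Rouchon, ``Controllability issues for continuous-spectrum systems and ensemble controllability of Bloch equations,'' \emph{Commun. Math. Phys.}, vol. 296, pp. 525--557, 2010.

\bibitem{Zhang} W. Zhang and J.-S. Li, ``Ensemble control on Lie groups,'' arXiv:2008.03243, 2020.

\bibitem{Becker} A. Becker and T. Bretl, ``Approximate steering of a unicycle under bounded model perturbation using ensemble control,'' \emph{IEEE Trans. Robot.}, vol. 28, no. 3, pp. 580--591, 2012.

\bibitem{Agrachev} A. Agrachev, Yu. Baryshnikov, and A. Sarychev, ``Ensemble controllability by Lie algebraic methods,'' arXiv:1603.07133, 2016.

\bibitem{Montgomery} R. Montgomery, ``Gauge theory of the falling cat,'' \emph{Fields Inst. Commun.}, vol. 1, pp. 193--218, 1993.

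\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Berlin: Springer, 1998.

\bibitem{Fried} M. D. Fried and M. Jarden, \emph{Field Arithmetic}, 3rd ed. Berlin: Springer, 2008.

\bibitem{Barrington} D. A. Barrington, ``Bounded-width polynomial-size branching programs recognize exactly those languages in $NC^1$,'' \emph{J. Comput. Syst. Sci.}, vol. 38, no. 1, pp. 150--164, 1989.

\bibitem{Dawson} C. M. Dawson and M. A. Nielsen, ``The Solovay--Kitaev algorithm,'' \emph{Quantum Inf. Comput.}, vol. 6, no. 1, pp. 81--95, 2006.

\bibitem{Ransford} T. Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge: Cambridge Univ. Press, 1995.

\end{thebibliography}

\end{document}
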